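# On Exact IQC Tests for Conjunctive Systems: Quadratic Lower Bounds with Three Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjunctive system satisfies several incremental integral quadratic constraints (IQCs) at once. We ask how large an IQC test for such systems must be if it is to be necessary as well as sufficient. The constraints considered are static weighted gain bounds on $n$ channels, the uncertainty may be nonlinear and time-varying, and the plant is stable and linear time-invariant. When the scalar weights of the usual test are replaced by matrices, weights of size $n^2$ are exact. For three constraints and $n\ge3$, every smaller size can lose an arbitrarily large factor in the stability margin. For two constraints, the threshold is exactly $n$. The quadratic growth cannot be avoided by a different formulation. For $n\ge39$ and every $r$, we construct three constraints for which any exact class of static or dynamic multipliers, parametrized by $r$ linear matrix inequalities (LMIs), needs an LMI of size greater than $(n-2)(n-6)/32$. LMIs of size $2n^2$ always suffice, and size $n$ suffices for two constraints.

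## I. Introduction

IQC analysis replaces an uncertain feedback component by quadratic inequalities that it is known to satisfy [1]. Stability is then established by searching a class of multipliers, usually described by LMIs. The class is exact if the search succeeds for every robustly stable plant.

In the classical cases, small classes are exact. For a single constraint, suitable sign conditions make the given multiplier sufficient [2]. For structured time-varying uncertainty, constant scalings suffice [3], [4]. Further converse results concern gain- and phase-type multipliers [5] and regions for scaled relative graphs (SRGs) [6].

Van den Eijnden, Chen and Khong [7] recently distinguished *disjunctive* classes, defined by unions of incremental IQCs, from *conjunctive* classes, defined by intersections. They prove a converse theorem for unions of disks and identify the conjunctive case as unresolved. Their conjunctive test [7, Theorem 2.B] adds the given multipliers with nonnegative scalar weights.

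In this paper, we determine how far that test must be enlarged to become exact. We consider static multipliers $\operatorname{diag}(P_k,-Q_k)$ with positive definite $n\times n$ blocks, and stable linear time-invariant (LTI) plants. There are two main results.

1. For the natural extension with matrix weights, we find the precise size at which the test becomes exact. One step below that size, it can still be arbitrarily conservative (Theorem 1).
2. We prove a quadratic lower bound for all LMI parametrizations chosen independently of the plant (Theorem 2). It allows dynamic multipliers, any number of auxiliary variables, and any prescribed number of LMIs. Theorem 3 matches it up to a constant factor.

| Worst case | Two constraints | Three constraints |
|---|---|---|
| Size of exact matrix weights | exactly $n$ | exactly $n^2$, for $n\ge3$ |
| Largest LMI needed, when the number of LMIs is fixed (and at least four) | at most $n$ | $\Theta(n^2)$ |

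The lower bounds are the contribution. Earlier negative results concern particular tests, such as scalar weights for sectored disks [8] and O'Shea–Zames–Falb multipliers [9]. We know of no earlier bound, superlinear in $n$, that applies to all exact classes. Theorem 2 uses the Ramsey argument of Fawzi [10] and Averkov [11]. The new step is to encode a moment problem of degree about $n^2/16$ in three gain bounds on $n$ channels.

The upper bounds are included to show sharpness, and their mechanism is known. They are close to the convex Positivstellensatz of Helton, Klep and McCullough [12]; see also [13]. For two constraints, they reflect the interpolation theory of Donoghue [14] and Ameur [15].

Section II fixes notation, and Section III describes the multipliers of a conjunctive class. Section IV treats matrix weights, and Section V treats arbitrary LMI parametrizations. Section VI concludes.

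## II. Notation and Preliminaries

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $\mathrm j$ for the imaginary unit. The dual $\mathcal K^*$ of a cone $\mathcal K$ consists of the linear functionals that are nonnegative on $\mathcal K$.

### A. Signal Spaces

For a real Hilbert space $E$ and $x=(x_1,\dots,x_n)\in E^n$, put
$$\Gamma(x):=[\langle x_i,x_j\rangle]_{i,j},\qquad \|x\|_P^2:=\operatorname{tr}(P\,\Gamma(x)).$$
Real matrices act on $E^n$ by mixing components, and operators on $E$ act componentwise. The choice $E=\mathcal L_2[0,\infty)$ gives the signal space $\mathcal L_2^n$, with extended space $\mathcal L_{2e}^n$. The choice $E=\mathbb R^n$ gives $\mathbb R^{n\times n}$, with $\Gamma(x)=xx^\top$.

### B. Systems and Multipliers

Let $\mathcal B_\Delta$ be the set of causal maps on $\mathcal L_{2e}^n$ that fix $0$ and restrict to Lipschitz maps of $\mathcal L_2^n$. The Lipschitz constant is the *incremental gain*. An *increment* of $H$ is a pair $(u-u',\,H(u)-H(u'))$ with $u,u'\in\mathcal L_2^n$.

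A *multiplier* is a continuous Hermitian $2n\times2n$ matrix function $\Pi$ on $[0,\infty]$. It is *static* if it is real and constant. For $g\in\mathcal L_2^{2n}$ with Fourier transform $\hat g$, put
$$\sigma_\Pi(g):=\frac1\pi\int_0^\infty\hat g(\omega)^*\,\Pi(\omega)\,\hat g(\omega)\,d\omega .$$

A *gain family* is a set $\mathbf M=\{M_1,\dots,M_l\}$ with $M_k=\operatorname{diag}(P_k,-Q_k)$ and $P_k,Q_k\succ0$. As in [7], its conjunctive class $\mathcal H^\cap(\mathbf M)$ consists of all $H\in\mathcal B_\Delta$ whose increments $(x,y)$ satisfy
$$\|y\|_{Q_k}\le\|x\|_{P_k},\qquad k=1,\dots,l.\tag{1}$$
A multiplier is *valid* if $\sigma_\Pi\ge0$ on every increment of every system in this class. Throughout, $\mathbf M$ is a gain family.

### C. Feedback Systems and Stability

Consider the loop $u=w-H_2(H_1u)$, where the plant $H_1\in\mathcal{RH}_\infty^{n\times n}$ is stable, proper and real rational. We call $H_1$ *robustly stable* if $I+H_2H_1$ has an inverse in $\mathcal B_\Delta$ for every $H_2\in\mathcal H^\cap(\mathbf M)$. A multiplier *certifies* $H_1$ if
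$$\begin{bmatrix}-H_1(\mathrm j\omega)\\ I\end{bmatrix}^*\Pi(\omega)\begin{bmatrix}-H_1(\mathrm j\omega)\\ I\end{bmatrix}\prec0\quad\text{for all }\omega\in[0,\infty].\tag{2}$$
This implies that, for some $\epsilon>0$,
$$\sigma_\Pi(H_1u,-u)\le-\epsilon\,(\|H_1u\|^2+\|u\|^2)\quad\text{for all }u\in\mathcal L_2^n.\tag{3}$$
For static multipliers, (2) and (3) are equivalent [1], [3].

**Definition 1.** A set of valid multipliers is *exact* if every robustly stable plant is certified by one of its members.

The test of [7, Theorem 2.B] uses the multipliers $\sum_k\mu_kM_k$ with $\mu_k\ge0$. They need not form an exact set.

**Example 1.** Let $P_1=\operatorname{diag}(1,\epsilon^2)$, $P_2=\operatorname{diag}(\epsilon^2,1)$ and $Q_1=Q_2=I$. Changing one input channel at a time shows that every system in the class has incremental gain at most $\sqrt2\,\epsilon$. Thus $H_1=\rho I$ is robustly stable for $0<\rho<1/(\sqrt2\,\epsilon)$. Scalar weights certify it only if $\rho<\sqrt2$. □

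## III. Gram Cones and Matrix Weights

### A. The Gram Cone

Call a linear map $T:E^n\to F^n$ *admissible* if (1) holds for all pairs $(x,Tx)$. Define
$$\mathcal G:=\{(\Gamma(x),\Gamma(Tx))\mid T\text{ admissible}\}\subseteq\mathbb S^n\times\mathbb S^n,$$
where $E,F$ range over real Hilbert spaces and $x$ over $E^n$.

Admissibility is preserved by direct sums, convex combinations, limits, and composition on either side with componentwise contractions. Tuples with equal Gram matrices differ by a partial isometry. Hence, whenever $(\Gamma(x),\Gamma(y))\in\mathcal G$, some admissible map sends $x$ to $y$. In particular, one may take $E=F=\mathbb R^n$, and $\mathcal G$ is a closed convex cone.

We identify a static multiplier $\operatorname{diag}(M_{11},M_{22})$ with the functional $(X,Y)\mapsto\operatorname{tr}M_{11}X+\operatorname{tr}M_{22}Y$.

**Lemma 1.** *Every increment $(x,y)$ of a system in $\mathcal H^\cap(\mathbf M)$ satisfies $(\Gamma(x),\Gamma(y))\in\mathcal G$. Thus every member of $\mathcal G^*$ is valid.*

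*Proof.* Let $x=u-u'$ and $y=H(u)-H(u')$. Let $E$ be spanned by the components of $u,u'$, and $F$ by those of $y$. Restricting $H$ to $E^n$ and projecting onto $F^n$ gives a finite-dimensional map whose increments satisfy (1). Its mollifications have the same property, so their derivatives are admissible. The average derivative along the segment from $u'$ to $u$ is therefore admissible. It sends $x$ to a vector that tends to $y$ as the mollification is removed. ∎

**Lemma 2.** *A plant certified by a valid multiplier is robustly stable. Every robustly stable plant is certified by a member of $\mathcal G^*$.*

*Proof.* The first part is the incremental homotopy argument of [16]. For $\tau\in[0,1]$, the system $\tau H_2$ belongs to the class. Let $(\Delta u,\Delta w)$ be an increment of $I+\tau H_2H_1$, and put $g=(H_1\Delta u,-\Delta u)$. By validity and (3),
$$0\le\sigma_\Pi(g+(0,\Delta w))\le-\epsilon\|g\|^2+\|\Pi\|_\infty\big(2\|g\|\|\Delta w\|+\|\Delta w\|^2\big).$$
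Hence $\|\Delta u\|\le\gamma\|\Delta w\|$, with $\gamma$ independent of $\tau$.

Suppose $I+\tau H_2H_1$ has a causal inverse $F_\tau$ on $\mathcal L_2^n$. The map $u\mapsto F_\tau(w-\nu H_2H_1u)$ is a contraction for all $|\nu|$ below a fixed bound. Its iterates from $0$ depend causally on $w$, and so give a causal inverse at $\tau+\nu$. Finitely many steps lead from $\tau=0$ to $\tau=1$. Causality extends the inverse to $\mathcal L_{2e}^n$.

The second part uses the shifting arguments of [3], [4]. Let $\mathcal P$ be the closure of $\{(\Gamma(H_1u),\Gamma(u))\mid u\in\mathcal L_2^n\}$. Adding inputs that are shifted far apart shows that $\mathcal P$ is a convex cone. If $\mathcal P\cap\mathcal G=\{0\}$, strictly separating the slices $\operatorname{tr}X+\operatorname{tr}Y=1$ of the two cones gives a member of $\mathcal G^*$ satisfying (3).

Otherwise, there is $(X,Y)\in\mathcal P\cap\mathcal G$ with $\operatorname{tr}Y=1$. For each $N$, there are $x,y$, supported in an interval $[0,L]$ with $L\ge1$, such that
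$$\Gamma(x)=X,\qquad\Gamma(y)=Y,\qquad\|H_1y-x\|\le1/N.$$
To obtain them, truncate a sufficiently good approximating pair. Write each signal as $\Gamma^{1/2}$ times an orthonormal tuple, and replace $\Gamma^{1/2}$ by $X^{1/2}$ or $Y^{1/2}$.

Choose an admissible $T$ on $\mathcal L_2[0,L]^n$ with $Tx=-y$. On $N+1$ consecutive windows of length $L$, let $H_2$ apply $T$ to each of the first $N$ windows and deliver the result in the next one. Doing this on disjoint intervals for $N=1,2,\dots$ defines a causal linear $H_2\in\mathcal H^\cap(\mathbf M)$.

Let $u$ consist of a copy of $y$ in each of the first $N$ windows of stage $N$. Then $\|u\|=\sqrt N$, while telescoping gives $\|u+H_2H_1u\|\le2+\|H_2\|$. So $H_1$ is not robustly stable. ∎

### B. Matrix Weights

A *weight of size $m$* is a tuple $A=(A_1,\dots,A_l)$ of positive definite matrices in $\mathbb S^m$. Let $P_A$ be the Schur complement of $\sum_kA_k\otimes P_k$ onto its first $n\times n$ block. This is a shorted operator [17]:
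$$\|x\|_{P_A}^2=\min\Big\{\sum_{k,i,j}(A_k)_{ij}\langle v_i,P_kv_j\rangle\ \Big|\ v_1=x,\ v_2,\dots,v_m\in E^n\Big\}.\tag{4}$$
Define $Q_A$ in the same way, and put $M_A:=\operatorname{diag}(P_A,-Q_A)$. Since (2) is strict, size one gives precisely the test of [7, Theorem 2.B].

Let $v_1,\dots,v_m$ attain (4), and let $T$ be linear. Writing each $A_k$ as a sum of rank-one positive semidefinite matrices shows that
$$\|Tv\|_{Q_k}\le\|v\|_{P_k}\ \text{ for all $k$ and all }v\in\operatorname{span}\{v_i\}\quad\Longrightarrow\quad\|Tx\|_{Q_A}\le\|x\|_{P_A}.\tag{5}$$
In particular, $M_A\in\mathcal G^*$. The multipliers $M_A$ of all sizes form a convex cone: to add two of them, let their quadratic forms share only the variable $v_1$.

**Lemma 3.** *If $X,Y\succeq0$ and $(X,Y)\notin\mathcal G$, then $\operatorname{tr}P_AX<\operatorname{tr}Q_AY$ for some weight $A$.*

*Proof.* Put $x=X^{1/2}$ and $y=Y^{1/2}$. If $x=0$, any weight works. Otherwise, consider the linear maps $T$ on $\mathbb R^{n\times n}$ with $Tx=y$. On this affine space, $\max_k\lambda_{\max}(T^*Q_kT-P_k)$ is convex, coercive and positive. By the minimax theorem, there are operators $Z_k\succeq0$ and $\epsilon>0$ such that
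$$\sum_k\operatorname{tr}Z_k(T^*Q_kT-P_k)\ge\epsilon\quad\text{whenever }Tx=y.$$
After halving $\epsilon$, we may add a small multiple of the identity to each $Z_k$.

Extend $v_1=x$ to a basis of $\mathbb R^{n\times n}$, and write $Z_k=\sum_{i,j}(A_k)_{ij}\,v_i\langle v_j,\cdot\rangle$, so that $A_k\succ0$. The vectors $Tv_i$ with $i\ge2$ are arbitrary. Minimizing over them gives $\|y\|_{Q_A}^2\ge\epsilon+\|x\|_{P_A}^2$. ∎

## IV. The Size of Exact Weights

**Question.** *For which sizes do matrix weights give an exact test, and how much can smaller weights lose?*

### A. Constraints that Small Weights Cannot Combine

A *decomposition* is a finite list of pairs $(q_\alpha,U_\alpha)$, where $0\ne q_\alpha\in\mathbb R^n$ and $U_\alpha\subseteq\mathbb R^n$ is a subspace, such that every $n\times n$ matrix is uniquely of the form $\sum_\alpha q_\alpha u_\alpha^\top$ with $u_\alpha\in U_\alpha$. Define matrices $R_{j\alpha}$, with range in $U_\alpha$, by
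$$e_jv^\top=\sum_\alpha q_\alpha(R_{j\alpha}v)^\top,\qquad v\in\mathbb R^n.\tag{6}$$
The *width* of the decomposition is the dimension of $\mathcal R:=\operatorname{span}\{R_{j\alpha}\}$. A *chain* is a sublist whose subspaces are nested. Let $\pi_\alpha$ be the orthogonal projector onto $U_\alpha^\perp$.

**Lemma 4.** *For each decomposition, there is $c>0$ with the following property. For every subspace $V\subseteq\mathbb R^{n\times n}$ of dimension below the width, there is a linear contraction $T:\mathbb R^{n\times n}\to\mathbb R^n$ with $\|T(I)\|\ge c$ and*
$$|q_\beta^\top T(v)|\le\|\pi_\beta v\|\quad\text{for all }\beta\text{ and all }v\in V.$$

*Proof.* Choose a unit matrix $\Lambda\in\mathcal R\cap V^\perp$. By compactness of the unit sphere of $\mathcal R$, some $|\langle\Lambda,R_{j\alpha}\rangle|$ exceeds a positive constant independent of $V$. Fix this $\alpha$ and put $T(v)_i:=\langle\Lambda,R_{i\alpha}v\rangle$. Then $\|T(I)\|$ is bounded below.

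By uniqueness in (6), the matrix $N_\beta:=\sum_i(q_\beta)_iR_{i\alpha}-\delta_{\alpha\beta}I$ vanishes on $U_\beta$. For $v\in V$ we have $\langle\Lambda,v\rangle=0$, and so
$$q_\beta^\top T(v)=\langle\Lambda,N_\beta v\rangle=\langle\Lambda,N_\beta\pi_\beta v\rangle .$$
Dividing $T$ by a constant that depends only on the decomposition completes the proof. ∎

**Lemma 5.** *There is a decomposition into two chains with width $n$. For $n\ge3$, there is one into three chains with width $n^2$. All chains have length at most $n$.*

*Proof.* Let $J_i$ project onto the first $i$ coordinates. For two chains, take $(e_i,\operatorname{ran}J_i)$ and $(e_i,\ker J_i)$ for $1\le i\le n$. Then $\mathcal R$ is the space of diagonal matrices.

For three chains, start with $(e_i,\operatorname{ran}J_{i-1})$ and $(e_i,\ker J_i)$, which account for the off-diagonal entries. Identify a polynomial with its vector of values at $1,\dots,n$. Let $U$ and $U'\subseteq U$ be the even polynomials of degree at most $n-1$ and $n-2$, respectively. The third chain consists of
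$$\big((1,2,\dots,n)^\top,\,U'\big)\quad\text{and}\quad(\mathbf 1,U).$$
It contributes the matrices with $(i,s)$ entry $f(s)+i\,g(s)$, where $f\in U$ and $g\in U'$. The diagonal $f(s)+s\,g(s)$ runs exactly once through the polynomials of degree below $n$. Hence the three chains form a decomposition.

Write the $j$th Lagrange polynomial for the nodes $1,\dots,n$ as $\ell_j(s)=f_j(s)+s\,g_j(s)$. By (6), $\mathcal R$ contains
$$f_je_j^\top,\qquad g_je_j^\top,\qquad J_{i-1}\big(\delta_{ij}I-(f_j+i\,g_j)e_j^\top\big)\quad(2\le i\le n).\tag{7}$$

We claim that entry $s=i-1$ of $f_j+i\,g_j$ is nonzero. This entry equals
$$\frac{(2s+1)\ell_j(s)-\ell_j(-s)}{2s}.$$
For $s\ne j$, it is nonzero because all roots of $\ell_j$ are positive. For $s=j$, we have $\ell_j(-j)=\prod_{p\ne j}(p+j)/(p-j)$. The factor with $p=j+1$ equals $2j+1$. The remaining factors have modulus greater than one, and there is at least one of them. This proves the claim.

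Suppose that $0\ne\Lambda\perp\mathcal R$, and let $\Lambda_j$ be its first nonzero column. Then $\langle\Lambda,J_{j-1}\rangle=0$. By (7), $\Lambda_j$ is orthogonal to all the vectors $J_{i-1}(f_j+i\,g_j)$. By the claim, these span $\operatorname{ran}J_{n-1}$, so $\Lambda_j$ is a multiple of $e_n$. Orthogonality to $f_j$ and $g_j$ now gives $\ell_j(-n)=f_j(n)-n\,g_j(n)=0$, which is false. Thus $\mathcal R=\mathbb R^{n\times n}$. ∎

### B. The Threshold

Let $\rho_\star(H_1)$ be the supremum of the $\rho>0$ for which $\rho H_1$ is robustly stable. Let $\rho_m(H_1)$ be the supremum of those for which $\rho H_1$ is certified by some $M_A$ of size $m$. Define the plant $H_\circ$ by
$$H_\circ(s)_{ij}:=b(s)^{n(i-1)+j},\qquad b(s):=\frac{s-1}{s+1}.$$

**Theorem 1.**

*a) For every gain family and every plant, $\rho_m=\rho_\star$ when $m\ge n^2$. If $l=2$, this holds when $m\ge n$.*

*b) Let $n\ge3$. There are a constant $c_n$ and, for each $\lambda\ge1$, a gain family with $l=3$ such that*
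$$\rho_\star(H_\circ)\ge\sqrt\lambda/c_n,\qquad\rho_m(H_\circ)\le c_n\quad\text{for all }m<n^2.$$
*For $n\ge2$, the same holds with $l=2$ and $m<n$.*

*Proof.* a) By Lemma 3, the cone of all $M_A+\operatorname{diag}(W_1,W_2)$ with $W_1,W_2\succeq0$ has dual $\mathcal G$. It is therefore dense in $\mathcal G^*$. Condition (2) is open and is preserved when the multiplier decreases. So, by Lemma 2, each robustly stable plant is certified by some $M_A$.

It remains to reduce the size. The minimizer in (4) has the form $v_i=K_ix$, with $K_i\in\mathbb R^{n\times n}$ and $K_1=I$. Choose a basis $K_1'=I,K_2',\dots,K'_{m'}$ of their span, and write $K_i=\sum_jS_{ij}K_j'$. Then $A_k':=S^\top A_kS$ is a weight of size $m'\le n^2$.

Passing to $A'$ restricts the minimization in (4), and the minimizer for $P_A$ remains available. Hence $P_{A'}=P_A$ and $Q_{A'}\succeq Q_A$, so $M_{A'}$ also certifies the plant.

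If $l=2$, a change of coordinates makes $P_1$ and $P_2$ diagonal. Then (4) decouples, the $K_i$ are diagonal, and $m'\le n$. Finally, appending identity blocks to a weight increases its size without changing its multiplier.

b) Take the appropriate decomposition from Lemma 5. For each chain, ordered so that $U_1\subseteq U_2\subseteq\cdots$, form one multiplier
$$\operatorname{diag}(I,-I)+\sum_a\lambda^a\operatorname{diag}(\pi_a,-q_aq_a^\top).\tag{8}$$
Let $T$ be admissible and $v\in U_a\otimes E$. Since $\pi_{a'}v=0$ for $a'\ge a$, we obtain
$$\lambda^a\|q_a^\top Tv\|^2\le n\lambda^{a-1}\|v\|^2.$$
Moreover, (6) gives $e_j^\top Tv=\sum_\alpha q_\alpha^\top T(R_{j\alpha}v)$ for all $v\in E^n$. Thus $\|T\|=O(\lambda^{-1/2})$, with a constant depending only on $n$. Lemmas 1 and 2 give the bound on $\rho_\star$.

Now let $A$ be any weight of size below the width. Let $V$ be spanned by the minimizers in (4) for $x=I\in\mathbb R^{n\times n}$. The map $T$ of Lemma 4 satisfies, on $V$, the inequality given by each term of (8). By (5), the vector $\zeta=T(I)$ satisfies
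$$\zeta^\top Q_A\zeta\le\operatorname{tr}P_A,\qquad\|\zeta\|\ge c.$$

Apply $H_\circ$ to $u=\zeta h$, where $h(t)=\sqrt2e^{-t}$. The Laguerre functions $b^ih$ are orthonormal, so $\Gamma(H_\circ u)=\|\zeta\|^2I$. If $M_A$ certifies $\rho H_\circ$, then (3) gives $\rho^2\|\zeta\|^2\operatorname{tr}P_A<\zeta^\top Q_A\zeta$. Hence $\rho<1/c$. ∎

## V. Lower Bounds for Arbitrary LMI Classes

Theorem 1 leaves open whether a different parametrization could be much smaller.

**Definition 2.** An *LMI class* is a set
$$\mathcal C=\{\Pi_\xi\mid\xi\in\mathbb R^p,\ L_1(\xi)\succeq0,\dots,L_r(\xi)\succeq0\},$$
where the multiplier $\Pi_\xi$ and the real symmetric matrices $L_i(\xi)$ depend linearly on $\xi$. The data, including $p$, may depend on $\mathbf M$ in any way, but not on the plant.

This covers static multipliers and dynamic multipliers built from any fixed finite basis of filters.

### A. An Obstruction to Small LMIs

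Call a matrix $S$ *$(r,\kappa)$-factorizable* if
$$S_{ji}=\sum_{a=1}^r\operatorname{tr}(\Psi_{ja}\Phi_{ia})$$
for positive semidefinite $\Psi_{ja},\Phi_{ia}\in\mathbb S^\kappa$. The connection between such factorizations and LMI descriptions is due to [18]. The next lemma collects two known facts, from [19] and from [10], [11], with their short proofs.

**Lemma 6.** *a) The $(r,\kappa)$-factorizable matrices of given dimensions form a closed set.*

*b) For all $r,\kappa$, there is $N$ with the following property. Index rows by the $\kappa$-subsets $\mathcal I$ of $\{1,\dots,N\}$ and columns by $i\in\{1,\dots,N\}$. If $S_{\mathcal Ii}=0$ exactly when $i\in\mathcal I$, then $S$ is not $(r,\kappa)$-factorizable.*

*Proof.* a) After congruences, each $\sum_i\Phi_{ia}$ is an orthogonal projector. Compress the $\Psi_{ja}$ to its range. Then $\operatorname{tr}\Psi_{ja}\le\sum_iS_{ji}$, so the factors of a convergent sequence are bounded.

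b) Suppose a factorization exists. For large $N$, Ramsey's theorem gives $\kappa+1$ indices such that, for their subsets $\mathcal J$ of size at most $\kappa$, each number $\dim\sum_{i\in\mathcal J}\operatorname{ran}\Phi_{ia}$ depends only on $a$ and $|\mathcal J|$. Let $\mathcal I$ consist of $\kappa$ of these indices, and let $i_0$ be the other one.

For fixed $a$, the dimension either repeats at two consecutive sizes or reaches $\kappa$. In both cases, $\operatorname{ran}\Phi_{i_0a}\subseteq\sum_{i\in\mathcal I}\operatorname{ran}\Phi_{ia}\subseteq\ker\Psi_{\mathcal Ia}$. Hence $S_{\mathcal Ii_0}=0$, a contradiction. ∎

**Lemma 7.** *Suppose $\mathbf M$ has an exact LMI class with $r$ LMIs of size at most $\kappa$, where $\kappa\ge n$. Then $[\varphi_j(p_i)]$ is $(r+2,\kappa)$-factorizable for all finite collections $p_i\in\mathcal G$ and $\varphi_j\in\mathcal G^*$.*

*Proof.* Let $h$ be the indicator of $[0,1]$, and put $\bar\Pi:=\frac1\pi\int_0^\infty|\hat h|^2\operatorname{Re}\Pi\,d\omega$. Let $\mathcal C_0$ be the cone of functionals
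$$(X,Y)\mapsto\operatorname{tr}\big(\bar\Pi\operatorname{diag}(X,Y)\big)+\operatorname{tr}W_1X+\operatorname{tr}W_2Y,\qquad\Pi\in\mathcal C,\ W_1,W_2\succeq0.\tag{9}$$

*Step 1: $\mathcal G\subseteq\mathcal C_0^*$.* Let $(X,Y)\in\mathcal G$ and $\Gamma_0=\operatorname{diag}(X,Y)$. Let $h_i$ be $h$ delayed by $i\tau$, where $\tau\ge1$, and put $(x,y)=\Gamma_0^{1/2}(h_1,\dots,h_{2n})$. The signals $x,y$ have Gram matrices $X,Y$, and $x$ ends before $y$ begins. Hence a causal admissible map sends $x$ to $y$, and $\sigma_\Pi(x,y)\ge0$. By the Riemann–Lebesgue lemma, this number tends to $\operatorname{tr}\bar\Pi\Gamma_0$ as $\tau\to\infty$.

*Step 2: $\mathcal C_0^*\subseteq\mathcal G$.* Suppose $(X,Y)\in\mathcal C_0^*\setminus\mathcal G$. The closed cone $\mathcal G$ contains $(I,\epsilon I)$ for small $\epsilon>0$. By adding a small multiple of this pair, we may assume that $\Gamma_0=\operatorname{diag}(X,Y)\succ0$. Lemma 3 gives a weight with $\operatorname{tr}M_A\Gamma_0<0$. Put
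$$O:=\{g\in\mathbb R^{2n}\mid g^\top M_Ag<0\}.$$

Choose a sequence $(\omega_i,g_i)$ that is dense in $(0,\infty)\times O$ and has distinct $\omega_i$. Write $g_i=(x_i,y_i)$. There are real matrices $G_i$ with $G_iy_i=-x_i$ and $\|P_A^{1/2}G_iQ_A^{-1/2}\|<1$. For fixed $N$, consider
$$\sum_{i\le N}\frac{\epsilon s}{s^2+\epsilon s+\omega_i^2}\,G_i .$$
As $\epsilon\to0$, its value at $\mathrm j\omega_i$ tends to $G_i$, and its weighted $\mathcal H_\infty$ norm stays bounded away from one from below. The vanishing interpolation errors can be removed with small multiples of fixed functions in $\mathcal{RH}_\infty$. This gives a plant that is certified by $M_A$ and equals $G_i$ at $\mathrm j\omega_i$ for $i\le N$.

By Lemma 2 and exactness, some $\Pi_N\in\mathcal C$ also certifies this plant. Thus $g_i^\top\Pi_N(\omega_i)g_i<0$ for $i\le N$. Normalize so that $\|\operatorname{Re}\Pi_N\|_\infty=1$. These functions lie in a finite-dimensional space, so a subsequence of $\operatorname{Re}\Pi_N$ converges uniformly to some $\Theta\ne0$. By density, $g^\top\Theta(\omega)g\le0$ for all $\omega$ and all $g\in O$.

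Write $\Gamma_0=\sum_a\zeta_a\zeta_a^\top$ with $\zeta_a^\top M_A\zeta_{a'}=0$ for $a\ne a'$. Then $\Gamma_0$ is the average of $gg^\top$ over the vectors $g=\sum_a\pm\zeta_a$, which lie in $O$ and span $\mathbb R^{2n}$. Therefore $\operatorname{tr}\Theta(\omega)\Gamma_0\le0$. If equality holds, each such $g$ is a local maximum of the quadratic form, so $\Theta(\omega)g=0$ and $\Theta(\omega)=0$.

Since $\Theta\ne0$ is continuous and $|\hat h|>0$ almost everywhere, $\operatorname{tr}\bar\Theta\Gamma_0<0$. Hence $\operatorname{tr}\bar\Pi_N\Gamma_0<0$ for some $N$, a contradiction.

*Step 3: factorization.* By the first two steps, $\mathcal C_0$ is dense in $\mathcal G^*$. By Lemma 6a, we may assume that each $\varphi_j$ has the form (9), with $\Pi=\Pi_{\xi_j}$. For $p_i=(X_i,Y_i)$, the functional $\xi\mapsto\operatorname{tr}(\bar\Pi_\xi\operatorname{diag}(X_i,Y_i))$ is nonnegative on the feasible cone. By the bipolar theorem, it is a limit of functionals $\sum_a\operatorname{tr}(L_a(\xi)\Phi_{ia})$ with $\Phi_{ia}\succeq0$. Evaluate these at $\xi_j$, include the last two terms of (9), and apply Lemma 6a again. ∎

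### B. A Long Moment Sequence from Three Constraints

Put $d:=\lfloor(n-3)/4\rfloor$, and assume $d\ge1$. Split the channels into groups I, II and III of sizes $d+1$, $d$ and $n-2d-1$. The last size is at least $2d+2$. Assign distinct nodes $\theta_i\in[0,1]$ to the channels of group III.

For $0<\eta\le1/d$ and operators $D_0,\dots,D_d:E\to F$, put $D(\theta):=D_0-\eta\sum_{s=1}^dD_s\theta^s$ and
$$T=\operatorname{diag}\big(\underbrace{D_0,\dots,D_0}_{\mathrm I},\ \underbrace{D_d,\dots,D_d}_{\mathrm{II}},\ \underbrace{\tfrac12D(\theta_1),\tfrac12D(\theta_2),\dots}_{\mathrm{III}}\big).\tag{10}$$
Call $T$ a *model map* if its diagonal entries are contractions and
$$\|D\xi\|^2\le\gamma^2\|\xi\|^2,\qquad\gamma^2:=1+\eta+\eta^2d^2,\tag{11}$$
for every polynomial $\xi$ of degree at most $d$ with coefficients in $E$. Here $D\xi$ is the product polynomial, and polynomials carry the $\ell_2$ norm of their coefficients.

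Let $\mathcal G_\eta$ be the set of pairs $(\Gamma(x),\Gamma(Tx))$ for model maps $T$. As in Section III, it is a closed convex cone.

**Lemma 8.** *Given finitely many linear functionals that are positive on $\mathcal G_\eta\setminus\{0\}$, there is a gain family with $l=3$ such that $\mathcal G\supseteq\mathcal G_\eta$ and all the functionals belong to $\mathcal G^*$.*

*Proof.* Let $\mathcal S\subseteq\mathbb R^n$ be the space of diagonals of (10) with real scalars $D_s$, and let $\pi_{\mathcal S}$ project onto it. A diagonal operator $\operatorname{diag}(t_i)$ has the form (10) exactly when $\sum_ic_it_i=0$ for all $c\in\mathcal S^\perp$.

Put $\beta_i=\prod_{i'\ne i}(\theta_i-\theta_{i'})^{-1}$. The divided difference $\sum_i\beta_ip(\theta_i)$ vanishes when $\deg p\le2d$. Let the injective matrix $B$ send a polynomial $\xi$ of degree at most $d$ to the values $\beta_i\xi(\theta_i)$ in group III, with zeros elsewhere. Then $\operatorname{ran}B\subseteq\mathcal S^\perp$.

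Let $B^+$ be a left inverse of $B$. Let the matrix $C$ recover the coefficients of a polynomial $p$ of degree at most $2d$ from the values $\frac12\beta_ip(\theta_i)$ in group III. For $T$ as in (10), we have $CTB\xi=D\xi$.

For $\lambda>1$, put $P_1=Q_1=\operatorname{diag}(\lambda,\dots,\lambda^n)$ and $P_2=Q_2=P_1^{-1}$. Define the third multiplier by
$$\begin{aligned}\|y\|_{Q_3}^2&=\|Cy\|^2+\lambda^2\|\mathbf 1^\top y\|^2+\lambda^{-1}\|y\|^2,\\ \|x\|_{P_3}^2&=\Big[(1+\lambda^{-1})\gamma^2\|B^+x\|^2+(1+\lambda)\|C\|^2\|x-BB^+x\|^2\Big]+\lambda^2n\|\pi_{\mathcal S}x\|^2+\lambda^{-1}\|x\|^2.\end{aligned}$$

Let $T$ be a model map and $y=Tx$. Then
$$\|Cy\|\le\gamma\|B^+x\|+\|C\|\|x-BB^+x\|,\qquad\mathbf 1^\top y=\mathbf 1^\top T\pi_{\mathcal S}x.$$
So each term of $\|y\|_{Q_3}^2$ is bounded by the corresponding term of $\|x\|_{P_3}^2$. The first two constraints hold for every diagonal contraction. Hence $\mathcal G\supseteq\mathcal G_\eta$.

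Conversely, let $T_\lambda$ be admissible, with $E=F=\mathbb R^n$ and $\lambda\to\infty$. We record three consequences.

- The first two constraints give $\|(T_\lambda)_{ij}\|^2\le\lambda^{-|i-j|}$. Thus the maps are bounded, and every limit point $T$ is a diagonal contraction.
- For $x\in\mathcal S^\perp\otimes E$, the third constraint gives $\lambda^2\|\mathbf 1^\top T_\lambda x\|^2=O(\lambda)$. Thus $T$ has the form (10).
- For $x=B\xi$, the third constraint gives (11) in the limit.

Every limit point is therefore a model map. If one of the functionals were negative at $(\Gamma(x_\lambda),\Gamma(T_\lambda x_\lambda))$ for unit vectors $x_\lambda$ and arbitrarily large $\lambda$, a limit point would contradict its positivity. So any sufficiently large $\lambda$ works. ∎

The next lemma combines $d$ short steps with $d$ long steps to reach all lags up to $d^2+d$, as in nested sensor arrays [20]. Constraint (11) forces both kinds of step to come, in the limit, from one orthogonal operator.

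**Lemma 9.** *There are points $p_\vartheta\in\mathcal G_\eta$, $\vartheta\in[0,\pi]$, with the following property. Let $f(\vartheta)=\sum_{i=0}^{d^2+d}f_i\cos i\vartheta$ be strictly positive. For all sufficiently small $\eta$, some linear functional $\varphi$ is positive on $\mathcal G_\eta\setminus\{0\}$ and satisfies $\varphi(p_\vartheta)=f(\vartheta)$ for all $\vartheta$.*

*Proof. Step 1: a linear section.* Denote the inputs and outputs of group I by $x_0,\dots,x_d$ and $y_0,\dots,y_d$. Impose the following conditions:

- group II has inputs $x_0,\dots,x_{d-1}$ and outputs $y_1,\dots,y_d$;
- every input of group III equals $x_d$;
- $\|x_a\|=\|y_a\|=\|x_0\|$ for all $a$.

These are linear equations in the Gram pair, and they define a subspace $\mathcal V$.

On $\mathcal G_\eta\cap\mathcal V$, polynomial interpolation expresses each $D_sx_d$ as a fixed linear combination of the outputs of group III. Therefore
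$$m_0:=\|x_0\|^2,\qquad m_{d(d-a)+s}:=\langle y_a,D_sx_d\rangle\quad(0\le a\le d,\ 1\le s\le d)$$
are given there by linear functionals of the Gram pair. Put $\varphi_0:=\sum_if_im_i$. Nonzero points of $\mathcal G_\eta\cap\mathcal V$ have $m_0>0$.

*Step 2: the points.* Suppose $D_0$ is isometric on a subspace $E_0$. Let $C_s$ be the compression of $D_0^*D_s$ to $E_0$, and put $C_{-s}=C_s^*$. For $\xi$ with coefficients in $E_0$, expanding the square turns (11) into
$$\sum_{i,i'=0}^d\langle\xi_i,C_{i-i'}\xi_{i'}\rangle\ \ge\ \eta\Big(\Big\|\Big(\sum_{s=1}^dD_s\theta^s\Big)\xi\Big\|^2-d^2\|\xi\|^2\Big).\tag{12}$$

Take $E_0=E=F=\mathbb C$, viewed as a real plane, with $D_s=e^{\mathrm js\vartheta}$ and $x_a=e^{\mathrm jad\vartheta}$. The left side of (12) equals $|\sum_ie^{-\mathrm ji\vartheta}\xi_i|^2$, and the right side is nonpositive. Since $\eta d\le1$, the entries of (10) are contractions. We obtain a point $p_\vartheta\in\mathcal G_\eta\cap\mathcal V$ with $m_i=\cos i\vartheta$. Hence $\varphi_0(p_\vartheta)=f(\vartheta)$.

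*Step 3: positivity on the section.* Suppose that, along a sequence $\eta\to0$, there are points of $\mathcal G_\eta\cap\mathcal V$ with $m_0=1$ and $\varphi_0\le0$. The contraction $D_0$ preserves the norm of each $x_a$, so $D_0^*y_a=x_a$. It is therefore isometric on $E_0=\operatorname{span}\{x_a\}$, and
$$C_0=I,\qquad C_dx_a=x_{a+1}\ \ (a<d),\qquad m_{d(d-a)+s}=\langle x_a,C_sx_d\rangle.\tag{13}$$

By (12), $[C_{i-i'}]\succeq-\eta d^2I$. In particular, the $C_s$ are bounded. Since $\dim E_0\le d+1$, we may pass to a limit in which (13) holds, $[C_{i-i'}]\succeq0$, and $\sum_if_im_i\le0$.

Factor $C_{i-i'}=W_i^*W_{i'}$ through a finite-dimensional space. By the Toeplitz structure, $\sum_{i\ge1}W_i\xi_i\mapsto\sum_{i\ge1}W_{i-1}\xi_i$ is an isometry. Extend it to an orthogonal operator $U$. Then $C_s=W_0^*U^sW_0$ for $0\le s\le d$, and $W_0$ is an isometry.

As $x_a$ and $x_{a+1}$ are unit vectors, (13) forces $U^dW_0x_a=W_0x_{a+1}$. With $z=W_0x_0$, it follows that
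$$m_i=\langle z,U^iz\rangle,\qquad0\le i\le d^2+d.$$
The spectral theorem gives $\sum_if_im_i\ge\min f>0$, a contradiction.

*Step 4: extension.* For small $\eta$, the compact slice $\operatorname{tr}X+\operatorname{tr}Y=1$ of $\mathcal G_\eta$ is thus disjoint from the subspace $\mathcal V\cap\ker\varphi_0$. Choose $\varphi$ positive on the slice and zero on this subspace. On $\mathcal V$ it is a multiple of $\varphi_0$, and evaluation at $p_\vartheta$ shows that the multiple is positive. Rescaling completes the proof. ∎

### C. The Lower Bound and Its Sharpness

**Theorem 2.** *Let $n\ge39$ and $r\ge1$. There is a gain family of three multipliers such that every exact LMI class with at most $r$ LMIs contains an LMI of size greater than*
$$\frac{d(d+1)}2\ \ge\ \frac{(n-2)(n-6)}{32},\qquad d=\Big\lfloor\frac{n-3}4\Big\rfloor .$$

*Proof.* Put $\kappa=d(d+1)/2$. Since $d\ge9$, we have $\kappa\ge4d+6\ge n$. Take $N$ from Lemma 6b for $(r+2,\kappa)$, and choose distinct $\vartheta_1,\dots,\vartheta_N\in[0,\pi]$. For each $\kappa$-subset $\mathcal I$, put
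$$f_{\mathcal I}(\vartheta):=\epsilon+\prod_{i\in\mathcal I}(\cos\vartheta-\cos\vartheta_i)^2 .$$
This is a cosine polynomial of degree $d^2+d$. By Lemma 6, the matrix $[f_{\mathcal I}(\vartheta_i)]$ is not $(r+2,\kappa)$-factorizable for $\epsilon=0$, and hence not for some $\epsilon>0$. Fix such an $\epsilon$.

For one sufficiently small $\eta$, Lemma 9 gives functionals $\varphi_{\mathcal I}$ with $\varphi_{\mathcal I}(p_{\vartheta_i})=f_{\mathcal I}(\vartheta_i)$. Lemma 8 gives three multipliers for which $p_{\vartheta_i}\in\mathcal G$ and $\varphi_{\mathcal I}\in\mathcal G^*$. An exact class with at most $r$ LMIs of size at most $\kappa$ would contradict Lemma 7. ∎

**Theorem 3.** *Every gain family has an exact LMI class of static multipliers with $l$ LMIs of size at most $2n^2$. If $l=2$, it has one with four LMIs of size at most $n$.*

*Proof.* By Lemmas 1 and 2, $\mathcal G^*$ is exact. It suffices to describe $\mathcal G$ by LMIs with auxiliary variables. Indeed, restrict the variables to the span of the feasible cone, and compress each LMI to its range at a relative interior point. The LMIs become strictly feasible, and semidefinite duality describes $\mathcal G^*$ with blocks of no larger size.

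We claim that $(X,Y)\in\mathcal G$ exactly when there is a linear map $Z$ on $\mathbb R^{n\times n}$ with $Z(I)=Y$ such that, for each $k$,
$$\operatorname{tr}(K^\top P_kKX)+\operatorname{tr}(L^\top Q_k^{-1}LY)\ge2\operatorname{tr}(L^\top Z(K))\quad\text{for all }K,L\in\mathbb R^{n\times n}.\tag{14}$$
Each condition (14) is an LMI of size $2n^2$, and it implies $X,Y\succeq0$.

Put $x=X^{1/2}$ and $y=Y^{1/2}$. If an admissible $T$ sends $x$ to $y$, take $Z(K)=T(Kx)y^\top$. Conversely, (14) gives
$$|\operatorname{tr}L^\top Z(K)|\le\|Kx\|_{P_k}\|Ly\|_{Q_k^{-1}}.$$
Hence this bilinear form equals $\langle Ly,T(Kx)\rangle$ for an admissible $T:E^n\to F^n$, where $E,F$ are the row spaces of $x,y$. The equation $Z(I)=Y$ gives $Tx=y$.

Now let $l=2$. Put $P(t)=tP_1(P_1+tP_2)^{-1}P_2$, so that
$$\|x\|_{P(t)}^2=\min_v\big(\|v\|_{P_1}^2+t\|x-v\|_{P_2}^2\big),$$
and define $Q(t)$ likewise. For $X,Y\succeq0$, membership in $\mathcal G$ is equivalent to
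$$\operatorname{tr}P(t)X\ge\operatorname{tr}Q(t)Y\quad\text{for all }t>0.\tag{15}$$
This is the finite-dimensional case of Ameur's theorem [15], and it can be checked as follows.

Necessity follows by applying $T$ to the minimizer $v$. For sufficiency, take any weight $A$. Diagonalize the trailing $(m-1)\times(m-1)$ blocks of $A_1,A_2$ by one congruence, and complete squares. The two quadratic forms become
$$\mu_k\xi_1^2+\sum_{i\ge2}\alpha_{ki}(\xi_i+\beta_{ki}\xi_1)^2,\qquad\mu_k,\alpha_{ki}>0.$$
Hence
$$P_A=\mu_1P_1+\mu_2P_2+\sum_{i\ge2}\alpha_{1i}(\beta_{1i}-\beta_{2i})^2P(\alpha_{2i}/\alpha_{1i}),$$
and the same formula holds for $Q_A$. Since $P(t)\to P_1$ as $t\to\infty$ and $P(t)/t\to P_2$ as $t\to0$, and likewise for $Q(t)$, condition (15) implies $\operatorname{tr}P_AX\ge\operatorname{tr}Q_AY$. Lemma 3 gives $(X,Y)\in\mathcal G$.

After multiplication by $t^{-1}\det(P_1+tP_2)\det(Q_1+tQ_2)$, condition (15) says that a polynomial of degree at most $2n-1$ is nonnegative on $[0,\infty)$. Such polynomials are exactly those of the form $s_0+ts_1$, where $s_0,s_1$ are sums of squares of degree at most $2n-2$. Their two Gram matrices, together with $X$ and $Y$, give four LMIs of size $n$. ∎

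We close with three remarks on scope.

1. Gain families are a special case of the static families in [7, Theorem 2.B]. Theorem 2 therefore constrains any exact LMI replacement for that test whose number of LMIs is bounded in terms of $n$ and $l$.
2. The family in Theorem 2 depends on $r$. We do not claim that one family defeats every finite $r$.
3. Theorem 2 excludes exactness but does not quantify the loss. The unbounded loss in Theorem 1 concerns the multipliers $M_A$ and uses increasingly ill-conditioned families.

## VI. Conclusions

For conjunctions of static weighted gain bounds and stable LTI plants, the size of an exact IQC test changes order between two and three constraints. Matrix weights need size $n$ in the first case and, for $n\ge3$, size $n^2$ in the second. Smaller weights can be arbitrarily conservative. For three constraints, the quadratic growth persists for every plant-independent parametrization with a prescribed number of LMIs, even with dynamic multipliers. The optimal constant, which lies asymptotically between $1/32$ and $2$, remains open, as does the accuracy attainable with smaller LMIs.
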